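\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}[statement]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{APPROXIMATELY SELF-SELECTIVE VOTING RULES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermida-Rivera and Kerman show that, on the unrestricted strict domain, a neutral voting rule that is binary self-selective at every profile is universally self-selective. This paper extends their theorem to rules that are binary self-selective at only some profiles. In Theorem~\ref{main} and Corollary~\ref{dist}, we prove that a neutral rule on this domain that fails the binary test at a share $\varepsilon$ of the profiles on $\tau\geqslant3$ alternatives differs from a universally self-selective rule at a share of at most $(1+C\tau^{-1/3})\varepsilon$. The constant $C$ is absolute, and $\varepsilon$ may be close to one. In Theorem~\ref{sharp}, we prove that $1/3$ is the best exponent that is valid uniformly in the number of voters. In Theorem~\ref{cond}, we find all neutral self-selective rules on the domain of strict profiles with a strong Condorcet winner, assuming neither unanimity nor anonymity. The Condorcet rule is the only universally self-selective one. It is also the only binary self-selective one, apart from dictatorships and anti-dictatorships when the number of voters is odd.
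\end{abstract}

\noindent\emph{JEL codes:} D71, D72.

\section{Introduction}\label{sec.int}

\textsc{Support} for a voting rule changes with the preferences of those who use it. British Columbia put first-past-the-post against the single transferable vote in 2005 and again in 2009. The challenger received about 58\% of the vote the first time, just short of the required threshold, and about 39\% the second time. A rule that cannot survive every conceivable referendum may thus still survive many, and a constitutional designer might be content with that. The question is which new rules become available to such a designer.

\citet{koray} calls a neutral voting rule \emph{universally self-selective} if it elects itself from any finite menu of neutral rules containing it, when voters rank rules by their outcomes. On the unrestricted strict domain, only dictatorships and anti-dictatorships do so (see \citealp{ks24} for the statement without unanimity). \citet{hk} consider \emph{binary self-selectivity}, in which the incumbent faces one rival at a time. Their Theorem~1 says that this weaker test is passed by the same neutral rules. Both tests must be passed at every profile, so their theorem is silent on a rule that fails even once.

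In Theorem~\ref{main}, we remove this restriction. Suppose that a neutral rule fails the binary test at a share $\varepsilon$ of the profiles on $\tau\geqslant3$ alternatives. We show that there is a dictatorship or anti-dictatorship $d$, the same for all $\tau$, such that the profiles at which the rule passes the test and disagrees with $d$ have a share of at most $C\tau^{-1/3}\varepsilon$. Here $C$ is an absolute constant. The result holds on any domain closed under relabeling alternatives, with inadmissible profiles counted as failures. In Corollary~\ref{dist}, we deduce that on the unrestricted domain the rule lies within distance
\[
(1+C\tau^{-1/3})\,\varepsilon
\]
of a universally self-selective rule. The case $\varepsilon=0$ is the equivalence of \citet{hk} on that domain. Because the factor tends to one, the bound is informative even when failure is the norm. For instance, if a neutral rule passes the test at just 1\% of the profiles, it agrees with $d$ at all but a fraction $O(\tau^{-1/3})$ of those profiles, however many voters there are.

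In Theorem~\ref{sharp}, we show that no exponent larger than $1/3$ is valid uniformly in the number of voters. The example is a weighted majority rule with one heavy voter and many light ones. Our upper and lower bounds on the correction term differ by a factor of order $(\log\tau)^{5/6}$, a gap that we do not close.

In Theorem~\ref{cond}, we turn to profiles with a strong Condorcet winner. There, \citet[Theorem~2]{hk} characterize the Condorcet rule by binary self-selectivity, neutrality, unanimity and anonymity. We drop the last two axioms. With an even number of voters no further rule appears, and with an odd number exactly the dictatorships and anti-dictatorships appear. These additional rules are not universally self-selective. Thus the equivalence of the two tests, which \citet{hk} state for arbitrary domains, needs a proviso: their argument assumes that an admissible profile over each menu of rules is compatible with the voters' preferences. Their conclusions for the unrestricted domain and their characterizations of the Condorcet rule are unaffected.

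Earlier work has relaxed self-selectivity by restricting preferences \citep{unel}, by restricting rivals \citep{ks08}, or by passing to families of rules \citep{ks24}. \citet{dm} compute how often a triplet of scoring rules is stable under random preferences. Theorem~\ref{cond} has counterparts for strategy-proofness on the Condorcet domain \citep{ck,blt}.

The closest precursors of Theorem~\ref{main} are quantitative versions of Arrow's theorem. Using the theorem of \citet{fkn}, \citet{kalai} bounds the distance of a neutral pairwise rule from a dictatorship or anti-dictatorship by a constant times its probability of a cycle on three alternatives. This gives the case $\tau=3$ of our result, and we use it as an input. For each fixed $\tau$, \citet[Theorem~6.5]{fkkn} show that a neutral pairwise rule far from these rules has no winner with probability bounded away from zero. Their bound depends on $\tau$, and does not give a linear estimate with a factor tending to one. \citet{mossel12} and \citet{keller} dispense with neutrality, but bound the probability of intransitivity, which can occur even when a winner exists. The probability that a winner exists has been studied for majority by \citet{may} and \citet{sauermann}, and for rules in which every voter has small influence by \citet{mossel10}. Our estimates are in the tradition of reverse hypercontractivity \citep{borell,mos}, from which we borrow the usual induction on the number of voters. The exponent $1/3$ comes from an inequality that combines a positive and a negative power (Claim~\ref{mixed}).

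Section~\ref{sec.env} sets up the model, Section~\ref{sec.ax} states the axioms and defines the failure rate, and Section~\ref{sec.res} presents the theorems with their proofs.

\section{Environment}\label{sec.env}

We use the model of \citet{hk}. The voters are $N=\{1,\dots,n\}$, with $n\geqslant2$. For each positive integer $\tau$, the alternatives are $A_\tau=\{a_1,\dots,a_\tau\}$, and $\mathcal P(A_\tau)$ is the set of profiles $P=(P_i)_{i\in N}$ of strict linear orders on $A_\tau$. We write $P|_B$ for the restriction of $P$ to $B\subseteq A_\tau$.

A \emph{domain} specifies for each $\tau$ a set $\mathcal A(A_\tau)\subseteq\mathcal P(A_\tau)$ of \emph{admissible} profiles. Every domain in this paper is closed under relabeling alternatives, as neutrality presupposes. The domain is \emph{unrestricted} if all strict profiles are admissible. A \emph{voting rule} $\sigma$ assigns an alternative $\sigma(P)\in A_\tau$ to every $P\in\mathcal A(A_\tau)$, for every $\tau$.

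Probabilities of events concerning $P$ refer to the uniform distribution on all of $\mathcal P(A_\tau)$, the \emph{impartial culture}. A constant is \emph{absolute} if it does not depend on $n$, $\tau$, the domain or the rule. Logarithms are natural.

\section{Axioms}\label{sec.ax}

For a permutation $\mu$ of $A_\tau$, let $\mu P$ be the profile obtained from $P$ by renaming each $a$ as $\mu(a)$.

\begin{axiom}[Neutrality]
A rule $\sigma$ is \emph{neutral} if renaming the alternatives renames the winner accordingly. Formally, $\sigma(\mu P)=\mu(\sigma(P))$ for all admissible $P$ and all $\mu$.
\end{axiom}

A profile on any set of $\tau$ objects can be copied to $A_\tau$ by a bijection. Neither its admissibility nor the object chosen by a neutral rule depends on the bijection. In particular, a neutral rule can be used to choose among voting rules.

\begin{axiom}[Dictatorship and anti-dictatorship]
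The \emph{dictatorship} $d_i^+$ selects voter $i$'s first-ranked alternative at every profile. The \emph{anti-dictatorship} $d_i^-$ selects voter $i$'s last-ranked alternative at every profile.
\end{axiom}

Let $\Delta^\pm=\{d_i^+,d_i^-\mid i\in N\}$. We use the same symbols for the restrictions of these rules to a domain.

Let $T$ be a finite set of neutral rules and let $P$ be admissible. A strict profile $\boldsymbol P$ on $T$ is \emph{compatible} with $P$ if $\sigma'(P)\,P_i\,\sigma''(P)$ implies $\sigma'\,\boldsymbol P_i\,\sigma''$ for all $i\in N$ and $\sigma',\sigma''\in T$. Rules with the same outcome may therefore be ranked in any order. A rule $\sigma\in T$ \emph{selects itself from $T$ at $P$} if $\sigma(\boldsymbol P)=\sigma$ for some admissible profile $\boldsymbol P$ on $T$ that is compatible with $P$.

\begin{axiom}[Binary self-selectivity]
A neutral rule $\sigma$ is \emph{binary self-selective at} an admissible profile $P$ if it selects itself from $\{\sigma,\sigma'\}$ at $P$ for every neutral $\sigma'\neq\sigma$. It is \emph{binary self-selective} if this holds at every admissible profile.
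\end{axiom}

\begin{axiom}[Universal self-selectivity]
A neutral rule is \emph{universally self-selective} if, at every admissible profile, it selects itself from every finite set of neutral rules that contains it.
\end{axiom}

Let $\Sigma_b$ and $\Sigma_s$ be the sets of binary and of universally self-selective rules, so that $\Sigma_s\subseteq\Sigma_b$.

\begin{definition}[Failure rate and distance]
Let $\mathcal B_\tau(\sigma)$ be the set of admissible profiles on $A_\tau$ at which the neutral rule $\sigma$ is binary self-selective. The \emph{failure rate} of $\sigma$ is
\[
\varepsilon_\tau(\sigma)=\Pr[P\notin\mathcal B_\tau(\sigma)].
\]
On the unrestricted domain, the \emph{distance} between two rules is $\dist_\tau(\sigma,\sigma')=\Pr[\sigma(P)\neq\sigma'(P)]$.
\end{definition}

\begin{example}
Take three voters and the unrestricted domain. Let $\sigma$ select the alternative that beats every other by majority if there is one, and voter 1's favorite otherwise. With three alternatives, $\sigma$ loses to some rival exactly at the 12 cyclic profiles out of 216, so $\varepsilon_3(\sigma)=1/18$. Voter 1's favorite is the majority winner with probability $1-\frac14-\frac14+\frac19=\frac{11}{18}$. Hence $\dist_3(\sigma,d_1^+)=\frac{17}{18}-\frac{11}{18}=\frac13$, and the other members of $\Delta^\pm$ are farther away. The distance from $\Delta^\pm$ is here six times the failure rate, so it is not enough to change a rule only where it fails.
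\end{example}

\section{Results}\label{sec.res}

\begin{theorem}\label{main}
Up to an error of order $\tau^{-1/3}$ times its failure rate, a neutral rule is binary self-selective only where it agrees with one fixed dictatorship or anti-dictatorship. Formally, there is an absolute constant $C$ such that, for every $n\geqslant2$, every domain and every neutral rule $\sigma$, some $d\in\Delta^\pm$ satisfies
\begin{equation}\label{eq.main}
\Pr\bigl[P\in\mathcal B_\tau(\sigma)\text{ and }\sigma(P)\neq d(P)\bigr]\leqslant C\tau^{-1/3}\varepsilon_\tau(\sigma)\qquad\text{for all }\tau\geqslant3.
\end{equation}
\end{theorem}

\begin{proof}
For distinct alternatives $a,b$, let $x(a,b)\in\{-1,1\}^n$ have $i$th coordinate $1$ exactly when $a\,P_i\,b$. Define $f:\{-1,1\}^n\to\{0,1\}$ as follows. If the profile on $\{a,b\}$ with $x(a,b)=x$ is admissible, let $f(x)=1$ exactly when $\sigma$ selects $a$ there. Otherwise let $f(x)=(1+x_1)/2$. By neutrality,
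\begin{equation}\label{odd}
f(x)+f(-x)=1.
\end{equation}
Say that $a$ \emph{beats} $b$ if $f(x(a,b))=1$, and that $a$ is an \emph{$f$-winner} if it beats every other alternative. A profile has at most one $f$-winner.

Among the functions $(1\pm x_i)/2$, choose one that differs from $f$ on the smallest fraction $\delta$ of the cube, and let $d=d_i^\pm$ be the corresponding rule. This choice does not involve $\tau$. For $\tau\geqslant3$, put
\begin{align*}
Q&=\Pr[\text{there is an $f$-winner and it is not }d(P)],\\
V&=\Pr[\text{there is no $f$-winner}],\\
R&=Q+V=\Pr[d(P)\text{ is not an $f$-winner}],\\
\kappa&=\Pr[a_1\text{ beats }a_2,\ a_2\text{ beats }a_3,\ a_3\text{ beats }a_1].
\end{align*}

We use two published results. The first is the theorem of \citet{kalai}; see also \citet[Theorem~5.1]{fkkn}. It gives an absolute constant $c_0\in(0,1)$ such that every $f$ satisfying \eqref{odd} has
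\begin{equation}\label{kalai}
\kappa\geqslant c_0\delta.
\end{equation}
The second is the hypercontractive inequality of \citet{bonami}; see \citet[Chapter~9]{odonnell}. If $h:\{-1,1\}^k\to\{0,1\}$ has expansion $h(x)=\sum_S\widehat h(S)\prod_{i\in S}x_i$, it gives
\begin{equation}\label{bonami}
\sum_S3^{-|S|}\widehat h(S)^2\leqslant(\E h)^{3/2}.
\end{equation}

The argument has five statements:
\begin{enumerate}
\item binary self-selectivity at a profile forces $\sigma$ to choose an $f$-winner;
\item four moment inequalities hold in every dimension;
\item if $\delta$ is not small, $f$-winners are rare;
\item if $\delta$ is small, $Q$ is at most of order $\tau^{-1/3}R$;
\item if $\tau$ is bounded, $V$ is at least of order $\delta$.
\end{enumerate}
The first is a profile-by-profile form of the argument in \citet[Claim~2.1]{hk}.

\begin{statement}\label{pair}
Let $P$ be an admissible profile on at least two alternatives. Then $\sigma$ is binary self-selective at $P$ if and only if, for every $b\neq\sigma(P)$, the profile $P|_{\{\sigma(P),b\}}$ is admissible and $\sigma$ selects $\sigma(P)$ at it.
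\end{statement}

Every $b$ is the outcome at $P$ of some neutral rule. Indeed, if voter 1 ranks $b$ in position $j$, take the rule that selects voter 1's $j$th alternative, or the last one when there are fewer than $j$. If $\sigma'(P)=b\neq\sigma(P)$, the only compatible profile on $\{\sigma,\sigma'\}$ is a copy of $P|_{\{\sigma(P),b\}}$. This proves necessity, and also sufficiency against such rivals. If $\sigma'(P)=\sigma(P)$, every profile on $\{\sigma,\sigma'\}$ is compatible, so we may use a copy of $P|_{\{\sigma(P),b\}}$ for any $b\neq\sigma(P)$. This proves Statement~\ref{pair}.

\medskip
Consequently, $\sigma(P)$ is the $f$-winner whenever $P\in\mathcal B_\tau(\sigma)$. The left side of \eqref{eq.main} is thus at most $Q$, and $V\leqslant\varepsilon_\tau(\sigma)$. It suffices to prove
\begin{equation}\label{goal}
Q\leqslant C\tau^{-1/3}V.
\end{equation}
This inequality concerns only $f$ and $d$. Permuting voters and reversing one voter's ranking preserve the uniform distribution and \eqref{odd}, so we assume from now on that $d=d_1^+$.

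For $g:\{-1,1\}^k\to\mathbb R$, define its multilinear extension by
\[
Lg(z)=\sum_xg(x)\prod_{i=1}^k\frac{1+x_iz_i}{2},\qquad z\in[-1,1]^k.
\]
It is the mean of $g$ at independent signs with means $z_1,\dots,z_k$. When no argument is shown, $Lg$ is evaluated at a uniform random point $Z\in[-1,1]^k$. For positive $g$ and $p\neq0$, let $\|g\|_p=(2^{-k}\sum_xg(x)^p)^{1/p}$.

Let $\Omega$ be the set of the six nonconstant triples in $\{-1,1\}^3$. Let $X^1,X^2,X^3\in\{-1,1\}^k$ be random vectors whose coordinate triples $(X_i^1,X_i^2,X_i^3)$ are independent and uniform on $\Omega$. For $k=n$, they have the joint law of $x(a_1,a_2),x(a_2,a_3),x(a_3,a_1)$.

\begin{statement}\label{moments}
The following four claims hold for every $k\geqslant1$ and all positive functions $\psi,g,g_1,g_2,g_3$ on $\{-1,1\}^k$.
\end{statement}

\begin{claim}\label{mixed}
$\E[(L\psi)(Lg)^{-1/3}]\leqslant\|\psi\|_{4/3}\,\|g\|_{4/9}^{-1/3}$.
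\end{claim}

\begin{claim}\label{quarter}
$\E[(Lg)^{-3/4}]\leqslant\|g\|_{1/4}^{-3/4}$.
\end{claim}

\begin{claim}\label{negative}
$\E[(Lg)^{-(2+3\rho)}]\leqslant\|g\|_{-\rho}^{-(2+3\rho)}$ for every $\rho>0$.
\end{claim}

\begin{claim}\label{triple}
For some absolute constant $\beta>0$,
\[
\E\prod_{j=1}^3(Lg_j)^{-4/9}\leqslant\Bigl(\E\prod_{j=1}^3g_j(X^j)^\beta\Bigr)^{-4/(9\beta)}.
\]
\end{claim}

\emph{Reduction to $k=1$.} Let $M_p$ denote the equally weighted power mean with exponent $p\neq0$. It is increasing in each argument. By Minkowski's inequality and its reverse, it is convex for $p\geqslant1$ and concave for $p\leqslant1$.

The first three claims have the form $\E[(L\psi)^\nu(Lg)^{-r}]\leqslant\|\psi\|_{4/3}^\nu\|g\|_p^{-r}$, with $\nu\in\{0,1\}$, $r>0$ and $p<1$. Write $Z=(Z',Z_k)$, and let $\psi_\pm,g_\pm$ be obtained by fixing the last coordinate at $\pm1$. Put $\psi^*=M_{4/3}(\psi_+,\psi_-)$ and $g^*=M_p(g_+,g_-)$. The case $k=1$, followed by Jensen's inequality for the average $L$, gives
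\[
\E[(L\psi)^\nu(Lg)^{-r}\mid Z']\leqslant M_{4/3}(L\psi_+,L\psi_-)^\nu M_p(Lg_+,Lg_-)^{-r}\leqslant(L\psi^*)^\nu(Lg^*)^{-r},
\]
where the last two expressions are evaluated at $Z'$. Since $\|\psi^*\|_{4/3}=\|\psi\|_{4/3}$ and $\|g^*\|_p=\|g\|_p$, induction on $k$ applies.

For Claim~\ref{triple}, let $H_\omega=\prod_j(Lg_j(Z',\omega_j))^{-4/9}$ for $\omega\in\Omega$. The case $k=1$ and concavity bound the left side of the claim by
\[
\E\,M_{-9\beta/4}\bigl((H_\omega)_{\omega\in\Omega}\bigr)\leqslant M_{-9\beta/4}\bigl((\E H_\omega)_{\omega\in\Omega}\bigr).
\]
Inserting the inductive bound for each $\E H_\omega$ gives the right side of the claim.

Now let $k=1$. After scaling, a positive function has the form $g(x)=e^{sx}$. Then $\|g\|_p=\cosh(ps)^{1/p}$, and $Lg$ equals $Y_s=\cosh s+Z\sinh s$, which is uniform between $e^{-s}$ and $e^s$. Hence
\begin{equation}\label{Y}
\E Y_s^q=\frac{\sinh((1+q)s)}{(1+q)\sinh s}\qquad(q\neq-1),
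\end{equation}
read as $1$ when $s=0$. By reflection and continuity, we may take $s>0$ in the first three claims.

\medskip
\emph{Proof of Claim~\ref{mixed}.} Put $I=\E Y_s^{-1/3}$ and $J=-\E[ZY_s^{-1/3}]$. By H\"older's inequality, the left side is
\[
\frac{\psi(1)(I-J)+\psi(-1)(I+J)}2\leqslant\|\psi\|_{4/3}(I^4+6I^2J^2+J^4)^{1/4}\leqslant\|\psi\|_{4/3}(I^2+3J^2)^{1/2}.
\]
Writing $s=3t$, we must therefore show that
\begin{equation}\label{two}
(I^2+3J^2)^2\cosh^3(4t/3)\leqslant1.
\end{equation}
Let $y=\sinh^2t$, $D=1+4y/3$ and $\xi=y/D\in(0,3/4)$. Then $\sinh3t=3D\sinh t$ and $\sinh5t=(5+20y+16y^2)\sinh t$. Using \eqref{Y} and $Z=(Y_s-\cosh s)/\sinh s$, we find
\[
I=\frac{\cosh t}{D},\qquad
J=\frac{I\cosh s-\E Y_s^{2/3}}{\sinh s}=\frac{3(\sinh5t-5\sinh t)}{20\sinh^23t}=\frac{\sinh t}{3D}\Bigl(1-\frac{8\xi}{15}\Bigr).
\]
Since $(1-8\xi/15)^2\leqslant1-8\xi/15$,
\[
I^2+3J^2\leqslant\frac{1+y+\frac y3(1-8\xi/15)}{D^2}=\frac{1-8\xi^2/45}{D}.
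\]
Comparing power series gives $\cosh(4t/3)-1\leqslant\frac49(\cosh2t-1)=8y/9$. Also $\cosh4t=1+8y+8y^2$. Thus
\[
\cosh^3(4t/3)=\frac{\cosh4t+3\cosh(4t/3)}4\leqslant1+\frac{8y}3+2y^2=D^2\Bigl(1+\frac{2\xi^2}9\Bigr).
\]
The left side of \eqref{two} is at most $(1-8\xi^2/45)^2(1+2\xi^2/9)\leqslant e^{-6\xi^2/45}\leqslant1$.

\medskip
\emph{Proof of Claim~\ref{quarter}.} By \eqref{Y} and $\cosh(s/2)\geqslant\cosh^2(s/4)$,
\[
\E Y_s^{-3/4}=\frac1{\cosh(s/4)\cosh(s/2)}\leqslant\cosh(s/4)^{-3}=\|g\|_{1/4}^{-3/4}.
\]

\emph{Proof of Claim~\ref{negative}.} The function
\[
F(t)=\log\frac{\sinh\sqrt t}{\sqrt t}=\sum_{j\geqslant1}\log\Bigl(1+\frac t{\pi^2j^2}\Bigr)
\]
is concave on $[0,\infty)$ and vanishes at zero. So it is subadditive, and $F(\lambda t)\leqslant\lambda F(t)$ for $\lambda\geqslant1$. Moreover, $\sinh(3t)/(3t)\leqslant\cosh^3t=(\cosh3t+3\cosh t)/4$, because the power series coefficients satisfy $9^j/(2j+1)\leqslant(9^j+3)/4$ for all $j\geqslant0$. By \eqref{Y},
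\begin{align*}
\log\E Y_s^{-(2+3\rho)}&=F((1+3\rho)^2s^2)-F(s^2)\leqslant F((9\rho^2+6\rho)s^2)\\
&\leqslant\Bigl(1+\frac2{3\rho}\Bigr)F(9\rho^2s^2)\leqslant\frac{2+3\rho}\rho\log\cosh(\rho s),
\end{align*}
as required.

\medskip
\emph{Proof of Claim~\ref{triple}.} Write $g_j(x)=e^{s_jx}$ with $s_j\in\mathbb R$, and put
\[
\Phi=-\frac94\log\E\prod_jY_{s_j}^{-4/9},\qquad \ell=\max_{\omega\in\Omega}\sum_js_j\omega_j.
\]
Since $\Omega=-\Omega$, we have $\ell\geqslant0$ and $\E\prod_jg_j(X^j)^\beta\leqslant\cosh(\beta\ell)$. It is enough to show that $\beta^{-1}\log\cosh(\beta\ell)\leqslant\Phi$. We bound $\Phi$ in two ways.

First, H\"older's inequality gives $\E\prod_jY_{s_j}^{-4/9}\leqslant\prod_j(\E Y_{s_j}^{-3/2})^{8/27}$, and $\E Y_s^{-3/2}=1/\cosh(s/2)$ by \eqref{Y}. Some $|s_j|$ is at least $\ell/3$, and $\log\cosh t\geqslant\min(t^2,t)/3$ for $t\geqslant0$. Hence
\begin{equation}\label{phi1}
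\Phi\geqslant\tfrac23\log\cosh(\ell/6)\geqslant\min(\ell^2,\ell)/162.
\end{equation}
Second, let $\omega$ attain the maximum defining $\ell$. We have $Y_{s_j}\geqslant e^{s_j\omega_j}(1+\omega_jZ)/2$, and exactly two of the signs $\omega_j$ agree. Hence
\begin{equation}\label{phi2}
\Phi\geqslant\ell-K,\qquad K=\frac94\log\int_0^1p^{-8/9}(1-p)^{-4/9}\,dp\in(0,\infty).
\end{equation}

Take $\beta=\min\{1/100,1/(200K)\}$. If $\beta\ell\leqslant1/100$, then $\beta^{-1}\log\cosh(\beta\ell)\leqslant\beta\ell^2/2\leqslant\min(\ell^2,\ell)/200$, and \eqref{phi1} applies. Otherwise, note that $t-\log\cosh t$ is increasing and exceeds $1/200$ at $t=1/100$. Then $\beta^{-1}\log\cosh(\beta\ell)\leqslant\ell-1/(200\beta)\leqslant\ell-K$, and \eqref{phi2} applies. This completes Statement~\ref{moments}.

\medskip
To use these inequalities, we generate the profile in the standard way \citep[e.g.,][]{sauermann}. Each voter gives each alternative an independent uniform score in $[-1,1]$ and ranks by decreasing score. Conditional on the score vector $Z$ of an alternative $a$, the vectors $x(a,b)$ for $b\neq a$ are independent, and each has independent coordinates with means $Z_i$.

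Fix $\theta=2^{-20}$. Below, $C_1,C_2,\dots$ are positive absolute constants.

\begin{statement}\label{far}
If $\delta>\theta$, then $1-V\leqslant C_1\tau^{-1/3}$.
\end{statement}

Apply Claim~\ref{triple} to $g_1=g_2=g_3=f+\eta$ and let $\eta\downarrow0$. With \eqref{kalai}, this gives
\[
\E(Lf)^{-4/3}\leqslant\kappa^{-4/(9\beta)}\leqslant(c_0\theta)^{-4/(9\beta)}.
\]
By \eqref{odd}, $Lf(-z)=1-Lf(z)$. Since $e^{-t}\leqslant t^{-4/3}$ for $t>0$,
\[
1-V=\tau\,\E(Lf)^{\tau-1}=\tau\,\E(1-Lf)^{\tau-1}\leqslant\tau(\tau-1)^{-4/3}\,\E(Lf)^{-4/3}.
\]
Statement~\ref{far} follows because $\tau(\tau-1)^{-4/3}\leqslant2\tau^{-1/3}$ for $\tau\geqslant3$.

\medskip
For the remaining statements, define $h(y)=1-f(1,y)$ on $\{-1,1\}^{n-1}$. It indicates when the other voters overrule voter 1. By \eqref{odd}, $f(-1,y)=h(-y)$, and so $\E h=\delta$. With $Z$ uniform on $[-1,1]^{n-1}$, put
\[
u=Lh(Z),\qquad v=Lh(-Z),\qquad w=1-v.
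\]
Condition on voter 1's ranking and on the scores $Z$ that the other voters give to $a$. Then $a$ beats each alternative that voter 1 ranks above it with probability $v$, and each one ranked below it with probability $1-u$, independently. The probability that voter 1's $j$th alternative is the $f$-winner is therefore
\begin{equation}\label{rank}
p_j=\E[v^{j-1}(1-u)^{\tau-j}].
\end{equation}
Thus $Q=\sum_{j\geqslant2}p_j$ and $R=1-\E(1-u)^{\tau-1}$. Using $\E u=\delta$ and $(1-u)^{\tau-1}\leqslant e^{-\tau u/3}\leqslant(1+\tau u)^{-1/3}$, we obtain
\begin{equation}\label{R}
\delta\leqslant R\leqslant\tau\delta,\qquad R\geqslant1-\E(1+\tau u)^{-1/3}.
\end{equation}

\begin{statement}\label{near}
If $\delta\leqslant\theta$, then $Q\leqslant C_2\tau^{-1/3}R$.
\end{statement}

If $\delta=0$, then $Q=0$. So assume $\delta>0$, in which case $u,w>0$ almost surely. We establish three claims.

\begin{claim}\label{geom}
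$Q\leqslant4\,\E[vw^{-1}(1+\tau u)^{-1/3}]$.
\end{claim}

Let $\lambda=\min(u,w)$ and $\Lambda=\max(u,w)$. By \eqref{rank}, $Q=\E[vS]$, where
\[
S=\sum_{j=0}^{\tau-2}(1-\Lambda)^j(1-\lambda)^{\tau-2-j}.
\]
The quantity $\Lambda j+\lambda(\tau-2-j)$ is at least $\Lambda j$, and also at least $\lambda(\tau-2)\geqslant\lambda\tau/3$. Averaging these two bounds gives
\[
S\leqslant\frac{e^{-\lambda\tau/6}}{1-e^{-\Lambda/2}}\leqslant\frac3{\Lambda(1+\tau\lambda/2)^{1/3}}\leqslant\frac4{\Lambda(1+\tau\lambda)^{1/3}}.
\]
This is the desired bound on $S$ if $u\leqslant w$. If $u>w$, use $u(1+\tau w)^{1/3}\geqslant w(1+\tau u)^{1/3}$, which holds because $t(1+\tau t)^{-1/3}$ increases with $t$.

\begin{claim}\label{bulk}
$\E[v(1+\tau u)^{-1/3}]\leqslant3\tau^{-1/3}R$.
\end{claim}

Apply Claim~\ref{mixed} with $g=1+\tau h$ and $\psi(y)=g(-y)^{1/3}$. Its right side is $1$, since $\|\psi\|_{4/3}=\|g\|_{4/9}^{1/3}$. Also $Lg=1+\tau u$ and $L\psi=1+((1+\tau)^{1/3}-1)v$. By \eqref{R},
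\[
\bigl((1+\tau)^{1/3}-1\bigr)\,\E[v(1+\tau u)^{-1/3}]\leqslant1-\E(1+\tau u)^{-1/3}\leqslant R.
\]
The claim follows from $(1+\tau)^{1/3}-1\geqslant(1-4^{-1/3})(1+\tau)^{1/3}\geqslant\tau^{1/3}/3$.

\begin{claim}\label{tail}
$U:=\E[w^{-1}(1+\tau u)^{-1/3}\one_{\{w\leqslant\theta\}}]\leqslant C_3\tau^{-1/3}R$.
\end{claim}

Fix $0<t\leqslant\theta$, and define $\rho>0$ by $t^\rho=\delta$. Let $g=1-h+th$. Then $\E g^{-\rho}=2-\delta\leqslant2$, and $Lg(-Z)=w+tv\leqslant2t$ whenever $w\leqslant t$. Markov's inequality and Claim~\ref{negative} give
\[
\Pr[w\leqslant t]\leqslant(2t)^{2+3\rho}\,2^{3+2/\rho}=32\,t^2\delta^3\,2^{3\rho}\,2^{2/\rho}\leqslant32\,t^{19/10}\delta^{57/20}.
\]
In the last step we used $t,\delta\leqslant2^{-20}$, which imply $2^\rho\leqslant\delta^{-1/20}$ and $2^{1/\rho}\leqslant t^{-1/20}$. Summing over the intervals $2^{-j-1}<w\leqslant2^{-j}$ with $j\geqslant20$, and noting that $9/5<19/10$, we get the first of the bounds
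\begin{equation}\label{uw}
\E[w^{-9/5}\one_{\{w\leqslant\theta\}}]\leqslant C_4\delta^{57/20},\qquad\E u^{-3/4}\leqslant\delta^{-3}.
\end{equation}
The second is Claim~\ref{quarter} for $g=h+\eta$ with $\eta\downarrow0$.

Suppose first that $\tau\delta^4<1$. Since $57/20\geqslant1+4/3$, the bounds \eqref{uw} and \eqref{R} give
\[
U\leqslant C_4\delta^{57/20}\leqslant C_4\delta^{4/3}\delta\leqslant C_4\tau^{-1/3}R.
\]
Suppose next that $\tau\delta^4\geqslant1$. By H\"older's inequality and \eqref{uw},
\[
U\leqslant\tau^{-1/3}(\E u^{-3/4})^{4/9}\bigl(\E[w^{-9/5}\one_{\{w\leqslant\theta\}}]\bigr)^{5/9}\leqslant C_4^{5/9}\tau^{-1/3}\delta^{1/4}\leqslant C_4^{5/9}\tau^{-1/3}.
\]
By \eqref{uw} and Markov's inequality, $u\geqslant\delta^4/16\geqslant1/(16\tau)$ with probability at least $7/8$. So \eqref{R} gives $R\geqslant\frac78\bigl(1-(17/16)^{-1/3}\bigr)$, a positive absolute constant. This proves Claim~\ref{tail}.

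Splitting the expectation in Claim~\ref{geom} according to whether $w>\theta$ now gives $Q\leqslant4(3/\theta+C_3)\tau^{-1/3}R$, which is Statement~\ref{near}.

\begin{statement}\label{small}
For every value of $\delta$, we have $V\geqslant\delta-\tau\delta^{3/2}$ and $V\geqslant(c_0\delta)^{\tau-2}$.
\end{statement}

The monomials $\prod_{i\in S}Z_i$ are orthogonal and have second moments $3^{-|S|}$. Thus \eqref{bonami} gives $\E v^2=\E u^2\leqslant\delta^{3/2}$. Condition on voter 1's ranking, which we may take to begin with $a_1,a_2,a_3$. With probability $\delta$, alternative $a_3$ beats $a_1$. If this happens and an $f$-winner exists, there are two possibilities. If the winner is $a_3$, then $a_3$ beats both $a_1$ and $a_2$, an event of probability $\E v^2$. Otherwise $a_1$ loses both to $a_3$ and to some further alternative, an event of probability at most $(\tau-2)\E u^2$. The first bound follows.

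For the second, drop the conditioning. There is no $f$-winner if $a_1$ beats $a_2$ and, for every $j\geqslant3$, $a_2$ beats $a_j$ and $a_j$ beats $a_1$. Let $\phi$ be the conditional probability of the cycle defining $\kappa$, given the scores of $a_1$ and $a_2$. Conditional independence and Jensen's inequality give $V\geqslant\E\phi^{\tau-2}\geqslant\kappa^{\tau-2}$. Now apply \eqref{kalai}.

\medskip
We can now prove \eqref{goal}. Let $C_5=\max\{1,C_1,C_2\}$ and $\tau_0=(2C_5)^3$.

Suppose that $\tau\geqslant\tau_0$. If $\delta>\theta$, Statement~\ref{far} gives $V\geqslant1/2$ and $Q\leqslant1-V\leqslant C_5\tau^{-1/3}$. If $\delta\leqslant\theta$, Statement~\ref{near} gives $Q\leqslant C_5\tau^{-1/3}R\leqslant R/2$, so that $R\leqslant2V$. In both cases $Q\leqslant2C_5\tau^{-1/3}V$.

Suppose that $3\leqslant\tau<\tau_0$. If $\delta\leqslant1/(4\tau_0^2)$, Statement~\ref{small} gives $V\geqslant\delta/2$, and \eqref{R} gives $Q\leqslant\tau_0\delta\leqslant2\tau_0V$. Otherwise Statement~\ref{small} gives $V\geqslant(c_0/(4\tau_0^2))^{\tau_0}$, while $Q\leqslant1$. In both cases $Q\leqslant C_6V\leqslant C_6\tau_0^{1/3}\tau^{-1/3}V$. This proves \eqref{goal} and the theorem.
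\end{proof}

\begin{corollary}\label{dist}
On the unrestricted domain, for every neutral rule $\sigma$ there is a universally self-selective rule $d$ such that
\[
\dist_\tau(\sigma,d)\leqslant(1+C\tau^{-1/3})\,\varepsilon_\tau(\sigma)\qquad\text{for all }\tau\geqslant3.
\]
In particular, $\Sigma_b=\Sigma_s=\Delta^\pm$ on this domain.
\end{corollary}

\begin{proof}
In any menu containing $d_i^+$, no rule has an outcome that voter $i$ strictly prefers to that of $d_i^+$. So voter $i$ ranks $d_i^+$ first in some compatible profile, and $d_i^+$ selects itself there. Likewise, voter $i$ ranks $d_i^-$ last in some compatible profile. Hence $\Delta^\pm\subseteq\Sigma_s\subseteq\Sigma_b$. The inequality follows by adding the profiles outside $\mathcal B_\tau(\sigma)$ to the event in \eqref{eq.main}.

If $\sigma\in\Sigma_b$, the inequality shows that $\sigma$ agrees with some $d\in\Delta^\pm$ whenever $\tau\geqslant3$. Every profile on two alternatives extends to one on three with the same choice by $d$, so Statement~\ref{pair} gives agreement for $\tau=2$ too. Thus $\Sigma_b\subseteq\Delta^\pm$.
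\end{proof}

Theorem~\ref{main} also limits what can be gained by restricting the domain.

\begin{corollary}
Let $\sigma$ be neutral and binary self-selective on a domain that contains a share $\alpha_\tau$ of $\mathcal P(A_\tau)$. Then some $d\in\Delta^\pm$ satisfies, for every $\tau\geqslant3$ with $\alpha_\tau>0$,
\[
\Pr[\sigma(P)\neq d(P)\mid P\text{ is admissible}]\leqslant C\tau^{-1/3}\,\frac{1-\alpha_\tau}{\alpha_\tau}.
\]
\end{corollary}

\begin{proof}
Here $\mathcal B_\tau(\sigma)=\mathcal A(A_\tau)$ and $\varepsilon_\tau(\sigma)=1-\alpha_\tau$. Divide \eqref{eq.main} by $\alpha_\tau$.
\end{proof}

We next show that the cube root reflects the behavior of actual voting rules.

\begin{theorem}\label{sharp}
The exponent $1/3$ in Theorem~\ref{main} and Corollary~\ref{dist} cannot be increased, even for unanimous rules. Formally, there is an absolute constant $c_1>0$ with the following property. For every sufficiently large $\tau$ and every $n$ sufficiently large in terms of $\tau$, some neutral rule $\sigma$ on the unrestricted domain selects any unanimously first-ranked alternative and satisfies
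\[
\dist_\tau(\sigma,d)\geqslant\varepsilon_\tau(\sigma)+c_1\tau^{-1/3}(\log\tau)^{-5/6}\qquad\text{for all }d\in\Sigma_s.
\]
\end{theorem}

\begin{proof}
Let $\Psi$ be the upper tail function of the standard normal law. Define $t$ by $\Psi(3t)=1/\tau$, with $\tau$ large enough that $t\geqslant1$. Put $k=n-1$. Choose positive integers $W_k$ such that $W_k+k$ is odd and $W_k/\sqrt{2k/3}\to2t$ as $k\to\infty$. Let
\[
f(x)=1\quad\text{if and only if}\quad W_kx_1+x_2+\dots+x_n>0.
\]
The sum never vanishes, so \eqref{odd} holds. Let $\sigma$ select the $f$-winner if there is one, and voter 1's second alternative otherwise. This rule is neutral and unanimous, and it decides pairs according to $f$. By Statement~\ref{pair}, it is binary self-selective exactly at the profiles with an $f$-winner. Formula \eqref{rank} used no property of $f$ other than \eqref{odd}, so in its notation $\varepsilon_\tau(\sigma)=1-\sum_jp_j$.

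Write $\gamma=c_1\tau^{-1/3}(\log\tau)^{-5/6}$. We need two statements.

\begin{statement}\label{second}
If $c_1$ is small enough, then $p_2\geqslant\gamma$ for all sufficiently large $n$.
\end{statement}

Condition on voter 1's ranking, say $a_1,a_2,\dots,a_\tau$. For each $i\geqslant2$, the signs $x_i(a_2,a_j)$ with $j\neq2$ have mean $0$, variance $1$ and pairwise covariance $1/3$. With $\tau$ fixed, the multivariate central limit theorem gives
\[
\Bigl(\frac1{\sqrt{2k/3}}\sum_{i\geqslant2}x_i(a_2,a_j)\Bigr)_{j\neq2}\longrightarrow\bigl(G/\sqrt2+G_j\bigr)_{j\neq2}
\]
in distribution, where $G$ and the $G_j$ are independent standard normal variables. Hence $p_2$ converges to the probability that $G/\sqrt2+G_1>2t$ and $G/\sqrt2+G_j>-2t$ for all $j\geqslant3$. These inequalities hold if $G>\sqrt2\,t$, $G_1>t$ and $G_j>-3t$ for all $j\geqslant3$. Therefore
\[
\lim_{n\to\infty}p_2\geqslant\Psi(\sqrt2\,t)\,\Psi(t)\,(1-1/\tau)^{\tau-2}\geqslant e^{-1}\Psi(\sqrt2\,t)\,\Psi(t).
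\]
For $s\geqslant1$, the usual tail estimates give $e^{-s^2/2}/(6s)\leqslant\Psi(s)\leqslant e^{-s^2/2}/s$. At $s=3t$ they imply $e^{-9t^2/2}\geqslant3t/\tau$, whence $t\leqslant\sqrt{\log\tau}$ and $e^{-3t^2/2}\geqslant(t/\tau)^{1/3}$. Consequently,
\[
\lim_{n\to\infty}p_2\geqslant\frac{e^{-3t^2/2}}{36\sqrt2\,e\,t^2}\geqslant\frac{\tau^{-1/3}(\log\tau)^{-5/6}}{36\sqrt2\,e}.
\]
Statement~\ref{second} thus holds with $c_1=1/200$.

\begin{statement}\label{agree}
If $\tau$ is large and $n$ is large in terms of $\tau$, then $\Pr[\sigma(P)=d(P)]\leqslant p_1$ for all $d\in\Delta^\pm$.
\end{statement}

Since $f(-1,y)\leqslant f(1,y)$, we have $v\leqslant1-u$, and \eqref{rank} gives $p_1\geqslant p_2\geqslant\dots\geqslant p_\tau$. The rule $\sigma$ agrees with $d_1^+$ with probability $p_1$, and with $d_1^-$ with probability $p_\tau$.

Now let $i\geqslant2$. By symmetry, $\Pr[\sigma(P)=d_i^+(P)]$ is the expected fraction of the voters $2,\dots,n$ who rank $\sigma(P)$ first. This is at most the expected maximum of that fraction over all alternatives, which tends to $1/\tau$ by the law of large numbers. The same reasoning applies to $d_i^-$ and last places. For large $\tau$ we have $\gamma\geqslant2/\tau$. For large $n$, these probabilities are then at most $\gamma\leqslant p_2\leqslant p_1$, proving Statement~\ref{agree}.

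\medskip
By Corollary~\ref{dist}, $\Sigma_s=\Delta^\pm$. Every $d\in\Sigma_s$ therefore satisfies
\[
\dist_\tau(\sigma,d)\geqslant1-p_1\geqslant\varepsilon_\tau(\sigma)+p_2\geqslant\varepsilon_\tau(\sigma)+\gamma.
\]
In particular, the left side of \eqref{eq.main} is at least $\gamma$ for every $d$. As $\varepsilon_\tau(\sigma)\leqslant1$, neither upper bound can hold with an exponent larger than $1/3$.
\end{proof}

Our last result concerns exact self-selectivity on a restricted domain. An alternative is a \emph{strong Condorcet winner} if, against each other alternative, more than half of the voters prefer it.

\begin{definition}[Condorcet domain and rule]
The \emph{Condorcet domain} consists of all strict profiles that have a strong Condorcet winner. The \emph{Condorcet rule} $c$ selects that winner.
\end{definition}

\begin{theorem}\label{cond}
On the Condorcet domain, the Condorcet rule is the only neutral rule that is universally self-selective. The only other neutral rules that are binary self-selective are the dictatorships and anti-dictatorships when $n$ is odd. Formally,
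\[
\Sigma_s=\{c\},\qquad
\Sigma_b=\begin{cases}\{c\}&\text{if $n$ is even},\\ \{c\}\cup\Delta^\pm&\text{if $n$ is odd}.\end{cases}
\]
\end{theorem}

\begin{proof}
Since $\Sigma_s\subseteq\Sigma_b$, the theorem follows from the next three statements.

\begin{statement}
$c\in\Sigma_s$.
\end{statement}

The rule $c$ is neutral. Given an admissible $P$ and a menu containing $c$, choose a compatible profile in which every voter ranks $c$ above all other rules with outcome $c(P)$. Then $c$ beats those rules unanimously, and it beats each remaining rule by a strict majority. The profile is therefore admissible, and $c$ selects itself.

\begin{statement}
If $\sigma\in\Sigma_b\setminus\{c\}$, then $n$ is odd and $\sigma\in\Delta^\pm$.
\end{statement}

If $\sigma$ followed the majority at every admissible profile on two alternatives, Statement~\ref{pair} would give $\sigma=c$. So there is a coalition $S$ with $|S|>n/2$ such that $\sigma$ selects $b$ from $\{a,b\}$ when exactly the members of $S$ prefer $a$.

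Take any $P\in\mathcal P(A_\tau)$, admissible or not. Add an alternative $a^*$ that is ranked first by the members of $S$ and last by everyone else. The resulting profile $P^*$ has strong Condorcet winner $a^*$, so it is admissible. But $\sigma$ rejects $a^*$ in every pair. By Statement~\ref{pair}, $\sigma(P^*)$ lies in $A_\tau$, and its contest with each other member of $A_\tau$ is admissible and is won by it under $\sigma$.

If $n$ is even, take for $P$ an evenly split profile on two alternatives. Its only contest is inadmissible, a contradiction. If $n$ is odd, define $f$ from $\sigma$ as in the proof of Theorem~\ref{main}. We have just shown that every profile has an $f$-winner. Hence $\kappa=0$, and \eqref{kalai} shows that $f(x)=(1\pm x_i)/2$ for some voter $i$ and some fixed sign. Since $\sigma$ always selects the $f$-winner, $\sigma=d_i^\pm$.

\begin{statement}
If $n$ is odd, then $\Delta^\pm\subseteq\Sigma_b\setminus\Sigma_s$.
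\end{statement}

All profiles on two alternatives are admissible. The first paragraph of the proof of Corollary~\ref{dist}, applied to menus of two rules, therefore gives $\Delta^\pm\subseteq\Sigma_b$.

Fix $d\in\Delta^\pm$. Since $n\geqslant3$ is odd, there is a profile on $A_3$ with a majority cycle: use the three cyclic orders together with pairs of opposite orders. Add an alternative $a^*$. If $d=d_i^+$, let voter $i$ rank it last and everyone else rank it first. If $d=d_i^-$, let everyone rank it first. The resulting profile $P$ is admissible, and $d(P)\in A_3$. Form a menu from $d$ and two neutral rules that select the other two members of $A_3$ at $P$. The only compatible profile on this menu is a copy of the cyclic profile, which is inadmissible. Hence $d\notin\Sigma_s$.
\end{proof}

\end{document}
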